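# Best Arm Identification with Unknown Resource Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Best Arm Identification with Resource Constraints (BAIwRC), each pull of one of $K$ arms consumes several resources of known capacity. We ask what is lost when the agent discovers a capacity only by reaching it. With one resource, the doubling trick limits the loss to a constant factor. With two or more, we show that the factor $\log K$ dividing the optimal failure exponent becomes $(2+o(1))\sqrt K$. A strategy that never looks at its consumption attains this. For the finer complexity term that charges each arm its own consumption, we determine the optimal factor for every deterministic consumption matrix, within a factor of 12. It is a spectral radius, and it is unbounded already for three arms and two resources.

## 1 Introduction

Best arm identification (BAI) is the task of finding, by adaptive sampling, the arm of highest mean reward. In the BAIwRC model of Li and Cheung (2024), sampling is limited by $L$ resources, which different arms consume at different rates. Their algorithm SH-RR divides the capacity of each resource into rations, so it must be told all capacities in advance.

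Capacities are often unknown. Consider a team comparing machine learning models, where each evaluation uses GPU hours and calls to a labelling service. The team can meter its own usage. Both quotas are shared with other teams, however, so it cannot tell which will run out first, or when. It needs an *anytime* strategy, which always has a recommendation ready. Li and Cheung use such strategies as experimental baselines and find that SH-RR often beats them. Is this a defect of those baselines, or does the agent really need to know its capacities?

We answer this question with three contributions. Firstly, we prove that capacities matter as soon as $L\ge2$. The failure exponent of SH-RR is of order $\gamma/\log K$, for a complexity term $\gamma$ recalled in Section 2. When $L=1$, doubling preserves this order. When $L=2$, no anytime strategy can guarantee more than $\gamma/(2\sqrt{K-3})$, even if consumption is deterministic and known.

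Secondly, we match this bound, including its leading constant, with the Three-Level Tournament (TLT). TLT handles any number of resources and never observes consumption. Thus, in the worst case and to first order, metering is of no use without the capacities.

Thirdly, we treat each consumption matrix separately. The term $\gamma$ pairs the largest consumptions with the smallest gaps. For the finer term that uses the actual pairing, we characterize all attainable trade-offs between the resources by a spectral radius, up to a factor of 12. The matching algorithm is Perron Rank Tracking (PRT). If the resources disagree about the relative costs of arms by a factor $\kappa$, the worst-case loss grows as $\kappa^{1-1/\min\{L,K-1\}}$.

**Literature Review.** With unit costs, the factor $\log K$ is attained by Audibert et al. (2010) and Karnin et al. (2013), and shown necessary by Carpentier and Locatelli (2016). Li and Cheung (2026) refine the analysis of SH-RR, still with known capacities. Kanarios et al. (2024) study heterogeneous costs at fixed confidence, where there is no capacity.

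Anytime BAI has been studied with the number of pulls as the only resource. There, an unknown budget costs a constant factor (Zhao et al., 2023; Komiyama et al., 2025). Balagopalan et al. (2026) turn fixed-confidence algorithms into anytime ones with logarithmic loss. Our lower bounds show that neither conclusion extends to two resources. To our knowledge, no earlier work analyzes an unknown vector of capacities.

We borrow several ideas. Each phase of TLT is a sequential elimination scheme in the sense of Shahrampour et al. (2017). PRT follows Komiyama et al. (2025) in tracking an allocation computed from the empirical means and charging tracking errors to their fluctuations. Our hard instances promote one arm at a time, as in Carpentier and Locatelli (2016). Lemma 10 adapts the lower bound of Komiyama et al. (2022); the new point is that a single allocation must serve every capacity vector.

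**Notation.** We write $[K]=\{1,\dots,K\}$, $\langle\cdot,\cdot\rangle$ for the inner product, and $\operatorname{spr}(M)$ for the spectral radius of $M$. Logarithms are natural.

## 2 Model

An instance has $K\ge2$ arms and $L$ resources with capacities $C_\ell\ge1$. Each pull of arm $k$ returns an independent copy of a vector $(R_k;D_{1,k},\dots,D_{L,k})$, whose coordinates may be dependent. The reward $R_k$ has mean $r_k\in[0,1]$, and $R_k-r_k$ is 1-sub-Gaussian. The consumption $D_{\ell,k}\in[0,1]$ has mean $d_{\ell,k}>0$. Consumption is *deterministic* if $D_{\ell,k}=d_{\ell,k}$ always. We write $d_\ell=(d_{\ell,k})_k$, $d_\ell(S)=\sum_{k\in S}d_{\ell,k}$ and $d_{\min}=\min_{\ell,k}d_{\ell,k}$.

The best arm is unique. After relabelling the arms so that $r_1>r_2\ge\dots\ge r_K$, put $\Delta_k=r_1-r_k$, and let $d_{\ell,(1)}\ge\dots\ge d_{\ell,(K)}$ be the sorted entries of $d_\ell$. Define

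$$H_\ell=\max_{k\ge2}\frac{\sum_{j\le k}d_{\ell,(j)}}{\Delta_k^2},\qquad \tilde H_\ell=\max_{k\ge2}\frac{\sum_{j\le k}d_{\ell,j}}{\Delta_k^2},\qquad \gamma=\min_{\ell}\frac{C_\ell}{H_\ell}.$$

These are the terms $H^{\rm det}_{2,\ell}$, $\tilde H^{\rm det}_{2,\ell}$ and $\gamma^{\rm det}$ of Li and Cheung (2024).

**Dynamics.** An *anytime strategy* pulls an arm and then recommends an arm $\psi_t$, for every $t\ge1$. It may use past rewards, past consumption and private randomness, but not $C$. It is *blind* if it uses no information about consumption. Let $N(t)=(N_k(t))_k$ count the pulls up to time $t$, and let $D_\ell(t)$ be the consumption at time $t$. The run is halted from outside at

$$\tau=\min\Big\{t:\ \sum_{s\le t}D_\ell(s)>C_\ell-1\text{ for some }\ell\Big\},$$

and the output is $\psi_\tau$. This one-unit margin, which SH-RR also uses, ensures that no capacity is ever exceeded. The run *fails* if $\psi_\tau$ is not the best arm.

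**Objective.** Fix a matrix $d$. A *Gaussian instance* has rewards $\mathcal N(r_k,1)$ and deterministic consumption $d$. A strategy *attains the overheads* $\rho\in\mathbb R_{>0}^L$ for $H$ if, for all Gaussian instances and all $c\in\mathbb R_{>0}^L$,

$$\liminf_{s\to\infty}\ -\frac1s\log\Pr(\text{fail under capacities }sc)\ \ge\ \min_\ell\frac{c_\ell}{\rho_\ell H_\ell}.\tag{1}$$

Let $\rho^*(d)$ be the infimum of the numbers $z$ such that some anytime strategy attains $(z,\dots,z)$. The strategy may depend on $d$. Define $\tilde\rho^*(d)$ in the same way with $\tilde H$ in place of $H$.

Given $C$, SH-RR has overhead $O(\log K)$ for $H$. If $L=1$, we can run it repeatedly with capacities $1,2,4,\dots$ and recommend the latest output. Hence $\rho^*(d)=O(\log K)$ when $L=1$.

## 3 The TLT and PRT Algorithms

Let $\hat r_k(n)$ be the mean of the first $n$ rewards of arm $k$. To *top up* an arm to $n$ means to pull it until it has at least $n$ samples. Ties are broken by any fixed rule.

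> **Algorithm 1: Three-Level Tournament (TLT)**
>
> **Input:** an integer $g\in[a]$, where $a=\lceil K^{1/2}\rceil$ and $b=\lceil K^{1/4}\rceil$.
>
> Set $n_0=g$ and $n_{q+1}=n_q+\lfloor n_q/g\rfloor$. In phase $q=0,1,\dots$:
>
> 1. Top up all arms to $n_q$. Keep the $a+g$ arms with the highest $\hat r_k(n_q)$.
> 2. Top up the kept arms to $bn_q$. Among them, keep the $2b$ with the highest $\hat r_k(bn_q)$.
> 3. Top up these arms to $an_q$. The one with the highest $\hat r_k(an_q)$ wins the phase.
>
> A level with too few arms keeps them all. Throughout phase $q\ge1$, recommend the winner of phase $q-1$. In phase 0, recommend any arm.

TLT guards against two dangers. The scarce resource may be used mainly by the leading arms, so no arm gets more than about $\sqrt K$ times the pulls of another. It may also be used equally by all arms, so the leading arms do get that many.

PRT tailors this balance to the matrix $d$ and to target overheads $\rho$. A *ranking* is a permutation $\sigma$, with $\sigma(k)$ the arm ranked $k$-th. Let $S^\sigma_k$ consist of the $\max\{k,2\}$ highest-ranked arms. For a map $w:[K]\to[L]$, define a positive $K\times K$ matrix and two spectral quantities:

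$$M^{\sigma,w}_{kj}=\frac{d_{w(k),\sigma(j)}}{\rho_{w(k)}\,d_{w(k)}(S^\sigma_k)},\qquad \lambda_\sigma=\max_w\operatorname{spr}(M^{\sigma,w}),\qquad \lambda(d,\rho)=\max_\sigma\lambda_\sigma .$$

We write $\lambda(d)$ when $\rho=(1,\dots,1)$.

**Claim 1.** *For each ranking $\sigma$ there are numbers $p^\sigma_1\ge\dots\ge p^\sigma_K>0$ such that*

$$\max_\ell\frac{\sum_j d_{\ell,\sigma(j)}\,p^\sigma_j}{\rho_\ell\, d_\ell(S_k^\sigma)}=\lambda_\sigma\, p^\sigma_k\qquad\text{for all }k\in[K].\tag{2}$$

The proof, in Appendix B.1, also gives a finite procedure for computing $p^\sigma$.

> **Algorithm 2: Perron Rank Tracking (PRT)**
>
> **Input:** $\rho\in\mathbb R^L_{>0}$. Consumption is assumed deterministic.
>
> Pull each arm once, which reveals $d$. Set $x=0\in\mathbb R^K$. Then repeat:
>
> 1. Let $\sigma$ rank the arms by decreasing empirical mean. Set the rates $v_{\sigma(k)}=p_k^\sigma$.
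> 2. Set $h=\min_k(1-x_k)/v_k$ and $x\leftarrow x+hv$.
> 3. Pull one arm $k$ with $x_k=1$, and reset $x_k$ to 0.
>
> Always recommend an arm of highest empirical mean.

## 4 Performance Guarantees of TLT and PRT

We begin with the **sorted complexity** $H$. Put

$$\gamma^-=\min_\ell\frac{C_\ell-1}{H_\ell},\qquad \rho_{K,g}=2(1+1/g)^2(a+12gb).$$

**Theorem 2.** *With deterministic consumption, TLT satisfies*

$$\Pr(\text{fail})\le 3K^g\exp(-\gamma^-/\rho_{K,g}).$$

*With stochastic consumption it satisfies, for every $u\in(0,1)$,*

$$\Pr(\text{fail})\le 3K^g\exp(-u\gamma^-/\rho_{K,g})+\sum_{\ell}\exp\big(-(C_\ell-1)(u-1-\log u)\big).$$

The proof is in Appendix B.2. The choice $g=1$ gives overhead $O(\sqrt K)$ with prefactor $3K$. The choice $g=\lceil K^{1/8}\rceil$ gives overhead $(2+O(K^{-1/8}))\sqrt K$.

Random consumption preserves this leading constant whenever all $H_\ell\ge1$. Indeed, $u=1-K^{-1/8}$ gives $u-1-\log u\ge K^{-1/4}/2\ge1/\rho_{K,g}$. The second bound is then at most $(3K^g+L)\exp(-u\gamma^-/\rho_{K,g})$.

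We turn to the **unsorted complexity** $\tilde H$, which is much smaller than $H$ when the good arms are cheap. Li and Cheung (2024) show by example that overhead $O(\log K)$ is not always attainable for it.

**Theorem 3.** *Suppose that consumption is deterministic and all $C_\ell\ge K+1$. Let $\bar N=\min_\ell C_\ell/d_{\min}$. Then PRT satisfies*

$$\Pr(\text{fail})\le(4\bar N)^{K/2}\exp\left(-\frac1{24\,\lambda(d,\rho)}\min_\ell\frac{C_\ell-K-1}{\rho_\ell\tilde H_\ell}\right).$$

*In particular, PRT attains $\rho$ for $\tilde H$ whenever $\lambda(d,\rho)\le1/24$.*

The proof is in Appendix B.3. Here is the intuition for the spectral radius. Any resource could run out at the next step, so whatever the agent has spent must already be matched by evidence against every rival arm. One pull of the arm ranked $j$ therefore creates a debt of order $M_{kj}^{\sigma,w}$ pulls to the arm ranked $k$. Paying it consumes other resources and creates further debts. The series $\sum_n(M^{\sigma,w})^n$ converges exactly when the spectral radius is below 1.

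For $L=1$ the matrix has rank one. With unit costs, $\lambda(d)=\frac12+\sum_{k=2}^K\frac1k$, the familiar constant of Audibert et al. (2010).

## 5 Lower Bounds for Anytime Strategies

**Sorted complexity.** Consider the two-resource matrix $d^\star$ given by

$$d^\star_1=(1,1,K^{-2},\dots,K^{-2}),\qquad d^\star_2=(1,\dots,1).$$

Resource 1 is used almost only by two arms, and resource 2 counts pulls. For $L>2$, add copies of resource 2. Our first bound is non-asymptotic.

**Theorem 4.** *Let $K\ge16$ and $x>0$. For every anytime strategy there is a Gaussian instance with matrix $d^\star$ for which one of the following holds:*

1. *$\gamma\ge x$ and $\Pr(\text{fail})\ge1/8$;*
2. *$\gamma\ge K/144$ and $\Pr(\text{fail})\ge e^{-16x}/16$.*

*Its capacities are at most $\max\{\lceil4Kx\rceil,K^3\}$, and its gaps are at least $K^{-1/2}$.*

The proof is in Appendix B.4. For comparison, take $x=(\log K)^3$. Given the capacities, SH-RR fails with probability $o(1)$ in the first case and $\exp(-\Omega(K/\log K))$ in the second. Since capacities and inverse gaps are polynomial in $K$, allowing logarithmic factors in them does not close this separation.

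Theorem 4 also locates the difficulty. If one target confidence is fixed in advance, successive elimination (Even-Dar et al., 2006) needs no capacities. The loss comes from having to perform well at two very different confidence levels.

The next bound gives the sharp constant.

**Theorem 5.** *Let $K\ge4$. If an anytime strategy attains $(\rho_1,\rho_2)$ for $H$ on $d^\star$, then $\rho_1\rho_2\ge4(K-3)$.*

The proof is in Appendix B.5. Together, Theorems 2 and 5 show that for every $L\ge2$,

$$2\sqrt{K-3}\ \le\ \sup_d\rho^*(d)\ \le\ \big(2+O(K^{-1/8})\big)\sqrt K .$$

Theorem 5 also applies to blind strategies facing a single resource. Suppose a blind strategy attains $\rho_1$ on $d_1^\star$ alone and $\rho_2$ on $d^\star_2$ alone. Its halting time on $d^\star$ is the smaller of the two separate halting times, so by a union bound it attains $(\rho_1,\rho_2)$. Thus every blind strategy with overhead $O(\log K)$ under unit costs has overhead $\Omega(K/\log K)$ on $d_1^\star$. This includes Sequential Halving with doubling, one of the baselines of Li and Cheung (2024).

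**Unsorted complexity.** Here the lower bound holds for every matrix.

**Theorem 6.** *If an anytime strategy attains $\rho$ for $\tilde H$ on $d$, then $\lambda(d,\rho)\le1/2$. With Theorem 3, this gives*

$$2\lambda(d)\le\tilde\rho^*(d)\le24\lambda(d)\qquad\text{for every }d .$$

The proof is in Appendix B.6. To see how large $\lambda(d)$ can be, we measure the disagreement between resources by

$$\kappa(d)=\max_{\ell,\ell',j,k}\frac{d_{\ell,j}/d_{\ell,k}}{d_{\ell',j}/d_{\ell',k}}.$$

**Corollary 7.** *Let $\kappa\ge1$ and $m=\min\{L,K-1\}$. Then*

$$\kappa^{1-1/m}\ \le\ \sup_{d:\ \kappa(d)\le\kappa}\tilde\rho^*(d)\ \le\ 24(K-1)\,\kappa^{1-1/m}.$$

The proof is in Appendix B.7. For $K=3$ and $L=2$, the worst-case overhead is of order $\sqrt\kappa$.

This growth is caused by the unknown capacities. An agent who knows $C$ and $d$ can pull each arm $k$ exactly $\lfloor\min_\ell C_\ell/(Kd_{\ell,k})\rfloor$ times. For $k\ge2$, arms 1 and $k$ then both get at least $\lfloor\min_\ell C_\ell/(K\tilde H_\ell\Delta_k^2)\rfloor$ pulls. By the sub-Gaussian tail bound, recommending the empirically best arm has overhead at most $4K$, whatever $\kappa$ is.

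The matrix-by-matrix characterization concerns deterministic consumption. We leave open its extension to random consumption with unknown means, and the gap between the constants 2 and 24.

## Appendix A: Auxiliary Results

We draw all outcomes in advance, independently across arms and pulls. Let $R_{k,n}$ be the $n$-th reward of arm $k$, and put $\xi_{k,n}=\hat r_k(n)-r_k$. We use three standard facts.

**(F1) Ville's inequality.** A nonnegative supermartingale started at 1 ever reaches $z>0$ with probability at most $1/z$.

**(F2) Perron's theorem.** A positive matrix $M$ has positive left and right eigenvectors with eigenvalue $\operatorname{spr}(M)$. Let $p\ge0$ be nonzero. Multiplying by the left eigenvector shows that $Mp\le\mu p$ implies $\operatorname{spr}(M)\le\mu$. Likewise, $Mp\ge\mu p$ with one strict coordinate implies $\operatorname{spr}(M)>\mu$.

**(F3) Divergence decomposition.** Consider Gaussian rewards with means $r$ or $r'$ and the same deterministic consumption. The laws of the history up to a bounded stopping time $\theta$ have divergence $\mathrm{KL}=\frac12\sum_k\mathbb E_r[N_k(\theta)](r_k-r_k')^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

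**Lemma 8.** *Let $X_1,X_2,\dots$ be i.i.d. and sub-Gaussian with variance proxy $s^2$ and mean at most $-\Delta<0$. For every $\nu>0$,*

$$\Pr\Big(\exists n\ge\nu:\ \sum_{i\le n}X_i\ge0\Big)\le\exp\Big(-\frac{\nu\Delta^2}{2s^2}\Big).$$

*Proof.* Apply (F1) to $\exp\big(\frac{\Delta}{s^2}\sum_{i\le n}X_i+\frac{n\Delta^2}{2s^2}\big)$. ∎

The next lemma is an exponential-moment analogue of Hardy's inequality.

**Lemma 9.** *Let $Z_{k,n}=\frac{n-1}4\xi_{k,n}^2+\frac18\sum_{i\le n}\xi_{k,i}^2$. For any strategy, and any stopping time $\tau$ with $1\le N_k(\tau)\le\bar N$ for all $k$,*

$$\mathbb E\exp\Big(\sum_kZ_{k,N_k(\tau)}\Big)\le(3\bar N)^{K/2}.$$

*Proof.* Let $X$ be centered and 1-sub-Gaussian, and let $G$ be an independent standard Gaussian. For $0<\alpha<1/2$ and $y\in\mathbb R$,

$$\mathbb Ee^{\alpha(y+X)^2}=\mathbb Ee^{\sqrt{2\alpha}\,G(y+X)}\le\mathbb Ee^{\sqrt{2\alpha}\,Gy+\alpha G^2}=\frac{e^{\alpha y^2/(1-2\alpha)}}{\sqrt{1-2\alpha}}.\tag{3}$$

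Put $U_{k,0}=1$ and

$$U_{k,n}=\exp\Big(\frac{(n\xi_{k,n})^2}{4n+1}+\frac18\sum_{i\le n}\xi_{k,i}^2\Big)\prod_{i\le n}\sqrt{\frac{4i-3}{4i-1}}.$$

Here $n\xi_{k,n}$ is the sum of the first $n$ centered rewards. The total coefficient of its square is $\frac1{4n+1}+\frac1{8n^2}\le\frac1{4n-1}$. For $\alpha=\frac1{4n-1}$ we have $1-2\alpha=\frac{4n-3}{4n-1}$ and $\frac\alpha{1-2\alpha}=\frac1{4(n-1)+1}$. So (3) shows that $(U_{k,n})_n$ is a supermartingale.

Each pull advances one factor of $\prod_kU_{k,N_k(t)}$ with a fresh reward. This product is therefore a supermartingale in $t$, and its mean at $\tau$ is at most 1.

Finally, $\frac{n^2}{4n+1}\ge\frac{n-1}4$ and $\prod_{i\le n}\frac{4i-1}{4i-3}\le3\prod_{i=2}^n\frac i{i-1}=3n$. Hence $U_{k,n}\ge e^{Z_{k,n}}/\sqrt{3n}$, which proves the lemma. ∎

**Lemma 10.** *Suppose an anytime strategy attains $\rho$ for $H$ on $d$. Let $r\in[0,1]^K$ have unique best arm 1. Then there is a probability vector $p$ such that*

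$$\frac12\sum_kp_k(r_k-r'_k)^2\ \ge\ \frac{\langle d_\ell,p\rangle}{\rho_\ell H_\ell(r')}\tag{4}$$

*for every $\ell$ and every $r'\in[0,1]^K$ whose unique best arm is not arm 1. The same holds with $\tilde H$ in place of $H$.*

*Proof.* Let the strategy run forever; its law does not depend on the capacities. The pair $(N(T),\psi_T)$ takes at most $K(T+1)^K$ values. So there is an event $E_T=\{N(T)=n^T,\ \psi_T=i_T\}$ with

$$\Pr\nolimits_r(E_T)\ge K^{-1}(T+1)^{-K}.$$

Pass to a subsequence along which $n^T/T\to p$ and $i_T=i$ is constant.

Fix $c\in\mathbb R^L_{>0}$ and put $s_T=\max_\ell(\langle d_\ell,n^T\rangle+1-d_{\min})/c_\ell$. On $E_T$, every resource $\ell$ has consumption at most $\langle d_\ell,n^T\rangle-d_{\min}\le s_Tc_\ell-1$ at time $T-1$. The maximizing resource exceeds $s_Tc_\ell-1$ at time $T$. Hence, under capacities $s_Tc$, the event $E_T$ implies that $\tau=T$ and that the output is $i$. Moreover,

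$$s_T/T\to\max_\ell\langle d_\ell,p\rangle/c_\ell>0 .$$

If $i\ne1$, the failure probability under $r$ is at least $e^{-o(T)}$, contradicting (1). So $i=1$, and $E_T$ is a failure under $r'$.

On $E_T$, the log-likelihood ratio of $r$ against $r'$ is $I_T+G_T$, where

$$I_T=\frac12\sum_kn^T_k(r_k-r_k')^2,\qquad G_T=\sum_k(r_k-r'_k)\sum_{n\le n_k^T}(R_{k,n}-r_k).$$

Under $r$, the variable $G_T$ is a centered Gaussian with variance at most $T$. Therefore

$$\Pr\nolimits_{r'}(E_T)\ge e^{-I_T-T^{2/3}}\big(\Pr\nolimits_r(E_T)-e^{-T^{1/3}/2}\big)=e^{-I_T-o(T)}.$$

Comparing this with (1) for $r'$ gives

$$\frac12\sum_kp_k(r_k-r'_k)^2\ge\max_\ell\frac{\langle d_\ell,p\rangle}{c_\ell}\cdot\min_\ell\frac{c_\ell}{\rho_\ell H_\ell(r')}.$$

The vector $p$ depends on neither $c$ nor $r'$. Choosing $c_\ell=\rho_\ell H_\ell(r')$ gives (4). The argument used only the positivity of $H_\ell$, so it applies to $\tilde H_\ell$ as well. ∎

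## Appendix B: Proofs

### B.1 Proof of Claim 1

We use policy iteration, as in Howard and Matheson (1972). Start with any $w$, and let $p$ be a positive right eigenvector of $M^{\sigma,w}$ with eigenvalue $\mu=\operatorname{spr}(M^{\sigma,w})$. The left side of (2), evaluated at $p$, is at least $\mu p_k$ for each $k$.

If it is strictly larger for some $k$, change $w(k)$ to a maximizing resource. By (F2), the spectral radius strictly increases. There are finitely many maps $w$, so the procedure ends with equality for every $k$.

At that point $M^{\sigma,w'}p\le\mu p$ for every $w'$, so $\mu=\lambda_\sigma$ by (F2). This proves (2). Its left side is nonincreasing in $k$, and hence so is $p_k$. ∎

### B.2 Proof of Theorem 2

Write $W=a+12gb$, and note that $2\le b\le a\le\min\{b^2,K\}$. We show that for every $y\ge0$,

$$\Pr\big(\exists t,\ell:\ \psi_t\ne1\text{ and }\langle d_\ell,N(t)\rangle\ge yH_\ell\big)\le3K^ge^{-y/\rho_{K,g}}.\tag{5}$$

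If $y\le gW$, the right side is at least $3K^ge^{-g/2}>1$. So assume $y>gW$.

**Step 1: counting pulls.** Since $n_q\ge g$,

$$\Big(1+\frac1{2g}\Big)n_q\le n_{q+1}\le\Big(1+\frac1g\Big)n_q .$$

Thus $\sum_{i\le q}n_i\le(2g+1)n_q\le3gn_q$.

Let pull $t$ belong to phase $q$. Level 1 has made at most $Kn_q$ pulls in total. Levels 2 and 3 of phase $i$ make at most $((a+g)b+2ba)n_i\le4abn_i$ pulls. Hence

$$\max_kN_k(t)\le an_q,\qquad\sum_kN_k(t)\le(K+12gab)n_q\le aWn_q .$$

**Step 2: from consumption to sample size.** Let $2\le m\le\min\{W,K\}$ and $V=\sum_{j\le m}d_{\ell,(j)}$. Using $d_{\ell,k}\le(d_{\ell,k}-d_{\ell,(m)})_++d_{\ell,(m)}$ and Step 1,

$$\langle d_\ell,N(t)\rangle\le(V-md_{\ell,(m)})\,an_q+d_{\ell,(m)}\,aWn_q\le V\,\frac{aWn_q}m\le H_\ell\Delta_m^2\,\frac{aWn_q}m .$$

So $\langle d_\ell,N(t)\rangle\ge yH_\ell$ implies $n_q\ge ym/(aW\Delta_m^2)$ for all such $m$. Taking $m=a$ and using $\Delta_a\le1$ gives $n_q>g$, so $q\ge1$. On the event in (5), arm 1 therefore loses a phase whose size $n=n_{q-1}$ satisfies

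$$n\ge\nu_m:=\frac{ym}{(1+1/g)\,aW\Delta_m^2}\qquad\text{for all }2\le m\le\min\{W,K\}.$$

**Step 3: the three levels.** Suppose arm 1 is dropped at level 1. Then $a+g$ other arms have $\hat r_k(n)\ge\hat r_1(n)$, and some set $J$ of $g$ of them has all indices at least $a$. For fixed $J$, the variables $\frac1g\sum_{k\in J}R_{k,i}-R_{1,i}$ have mean at most $-\Delta_a$ and variance proxy $1+1/g$. By Lemma 8 and a union bound over $J$, this case has probability at most

$$K^g\exp\Big(-\frac{\nu_a\Delta_a^2}{2(1+1/g)}\Big)=K^ge^{-y/\rho_{K,g}}.$$

Suppose arm 1 is dropped at level 2. Then $K>2b$, and some arm $k\ge2b$ has $\hat r_k(bn)\ge\hat r_1(bn)$. By Lemma 8 and $b^2\ge a$, this case has probability at most $K\exp(-b\nu_{2b}\Delta_{2b}^2/4)\le Ke^{-y/\rho_{K,g}}$.

Suppose arm 1 loses at level 3. Then some arm $k\ge2$ has $\hat r_k(an)\ge\hat r_1(an)$. This case has probability at most $K\exp(-a\nu_2\Delta_2^2/4)\le Ke^{-y/\rho_{K,g}}$. Adding the three bounds proves (5).

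**Step 4: halting.** With deterministic consumption, some $\ell$ has $\langle d_\ell,N(\tau)\rangle>C_\ell-1\ge\gamma^-H_\ell$. The first bound follows from (5) with $y=\gamma^-$.

With stochastic consumption, convexity gives $\mathbb E\,u^{-D_{\ell,k}}\le\exp((1/u-1)d_{\ell,k})$. Hence

$$\exp\Big(\log(1/u)\sum_{s\le t}D_\ell(s)-(1/u-1)\langle d_\ell,N(t)\rangle\Big)$$

is a supermartingale. Let $\ell$ be a resource that halts the run. If $\langle d_\ell,N(\tau)\rangle<u(C_\ell-1)$, this supermartingale exceeds $\exp((C_\ell-1)(u-1-\log u))$ at time $\tau$. Otherwise, a failure lies in the event (5) with $y=u\gamma^-$. The second bound follows from (F1) and a union bound over $\ell$. ∎

### B.3 Proof of Theorem 3

Write $\lambda=\lambda(d,\rho)$ and $N_k=N_k(\tau)$. The assumptions give $\tau>K$ and $1\le N_k\le\bar N$. For $K<t\le\tau$, let $h_t$ and $v_t$ be the step length and rates used to choose pull $t$. Let $\varepsilon_{t,k}=\xi_{k,N_k(t-1)}$ be the estimation errors at that moment. Consider a sample path on which $\psi_\tau=j\ne1$.

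**Step 1: one step.** Fix $t$, with ranking $\sigma$. Let $i$ be the lower-ranked of arms 1 and $j$, and let $S$ be the set of arms ranked at or above $i$. Then $S=S^\sigma_k$, where $k\ge2$ is the rank of $i$. By Claim 1, every arm in $S$ has rate at least $v_{t,i}=\min\{v_{t,1},v_{t,j}\}$.

Let $m\ge2$ be the largest index in $S$. Then $d_\ell(S)\le d_\ell([m])\le\tilde H_\ell\Delta_m^2$. So (2) gives, for every $\ell$,

$$\frac{\langle d_\ell,v_t\rangle}{\rho_\ell\tilde H_\ell}\le\lambda\,v_{t,i}\Delta_m^2 .$$

If $m=i$, then $m=j$. Otherwise arm $m$ is ranked above arm $i$, and $r_1-r_i\le\Delta_j$, so $\Delta_m\le\Delta_j+|\varepsilon_{t,m}|+|\varepsilon_{t,i}|$. In both cases,

$$\frac{\langle d_\ell,v_t\rangle}{\rho_\ell\tilde H_\ell}\le3\lambda\Big(\min\{v_{t,1},v_{t,j}\}\Delta_j^2+\sum_kv_{t,k}\varepsilon_{t,k}^2\Big).\tag{6}$$

**Step 2: summing over time.** The counter $x_k$ gains exactly 1 between consecutive pulls of arm $k$, and at most 1 after its last pull. Hence

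$$N_k-1\le\sum_th_tv_{t,k}\le N_k,\qquad\sum_th_tv_{t,k}\varepsilon_{t,k}^2\le\sum_{n\le N_k}\xi_{k,n}^2 .$$

For a resource $\ell$ that halts the run, the first inequality gives $\sum_th_t\langle d_\ell,v_t\rangle\ge C_\ell-K-1$. Multiplying (6) by $h_t$ and summing,

$$y:=\min_\ell\frac{C_\ell-K-1}{\rho_\ell\tilde H_\ell}\le3\lambda\Big(\min\{N_1,N_j\}\Delta_j^2+\sum_k\sum_{n\le N_k}\xi_{k,n}^2\Big).$$

Arm $j$ has the highest empirical mean at time $\tau$, so $\Delta_j\le|\xi_{1,N_1}|+|\xi_{j,N_j}|$. Since also $\Delta_j\le1$,

$$\min\{N_1,N_j\}\Delta_j^2\le1+2\sum_k(N_k-1)\xi_{k,N_k}^2 .$$

Every failure therefore implies $y\le3\lambda(1+8\sum_kZ_{k,N_k})$. By Lemma 9 and Markov's inequality,

$$\Pr(\text{fail})\le e^{1/8}(3\bar N)^{K/2}e^{-y/(24\lambda)}\le(4\bar N)^{K/2}e^{-y/(24\lambda)}.$$

The prefactor is polynomial in the capacities, so it does not affect (1). ∎

### B.4 Proof of Theorem 4

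Let $r^0=(\frac12,\frac12,0,\dots,0)$, which serves only as a reference. For $i\in\{1,2\}$, obtain $r^i$ from $r^0$ by raising arm $i$ by $K^{-1/2}$. For $k\ge3$, obtain $r^k$ by raising arm $k$ to 1. Write $\Pr_k$ for the law of the unhalted strategy under $r^k$.

Give $r^1$ and $r^2$ the capacities $C_1=C_2=T:=\lceil4Kx\rceil$. Then $\tau=T$ and $H_1\le H_2\le4K$, so $\gamma\ge x$.

For $k\ge3$, give $r^k$ the capacities $C_1=K/16$ and $C_2=K^3$. All gaps are at least $1/2$, so $H_1\le9$, $H_2\le4K$ and $\gamma\ge K/144$. Let $\theta$ be the first time that the consumption of resource 1 exceeds $K/16-1$. That consumption is then at most $K/16$. Hence $N_1(\theta)+N_2(\theta)\le K/16$ and $\theta\le K^3/16$. In particular, $\tau=\theta$ on these instances.

Assume that alternative 1 holds for neither $r^1$ nor $r^2$. Then $\Pr_i(\psi_T\ne i)<1/8$ for $i=1,2$.

**Step 1: resource 1 is spent early.** By (F3), up to time $\min\{\theta,T\}$ the divergence between $\Pr_0$ and $\Pr_i$ is at most $\frac K{16}\cdot\frac1{2K}=\frac1{32}$. Their total variation distance is therefore at most $1/8$. The event $\{\theta\ge T,\psi_T\ne i\}$ is determined by that time, so

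$$\Pr\nolimits_0(\theta\ge T)\le\sum_{i=1}^2\Pr\nolimits_0(\theta\ge T,\ \psi_T\ne i)\le2\Big(\frac18+\frac18\Big)=\frac12 .$$

**Step 2: some arm is neglected.** For $k\ge3$, let

$$E_k=\{\theta<T,\ \psi_\theta\ne k,\ N_k(\theta)\le16x\}.$$

If $\theta<T$, then $\theta<4Kx$, so at most $K/4$ arms have more than $16x$ pulls. In that case at least $K-3-K/4\ge(K-2)/2$ of the events $E_k$ occur. By averaging, some $k\ge3$ has $\Pr_0(E_k)\ge1/4$.

The likelihood ratio of $\Pr_0$ against $\Pr_k$ at time $\theta$ is

$$\Lambda=e^{N_k(\theta)}\exp\Big(-\sum_{n\le N_k(\theta)}\big(R_{k,n}+\tfrac12\big)\Big).$$

Under $\Pr_0$ the second factor is a mean-one martingale at a bounded stopping time. Thus $\mathbb E_0[\mathbf 1_{E_k}\Lambda]\le e^{16x}$. By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_k(E_k)=\mathbb E_0[\mathbf 1_{E_k}/\Lambda]\ge\frac{\Pr_0(E_k)^2}{\mathbb E_0[\mathbf 1_{E_k}\Lambda]}\ge\frac{e^{-16x}}{16}.$$

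The event $E_k$ is a failure under $r^k$, so alternative 2 holds. ∎

### B.5 Proof of Theorem 5

Let $0<\epsilon\le(2K)^{-1/2}$. Apply Lemma 10 to $r=(\epsilon+\epsilon^3,\epsilon,0,\dots,0)$, obtaining $p$.

First take $r'=(\epsilon-\epsilon^2,\epsilon+\epsilon^2,0,\dots,0)$. Its smallest gap is $2\epsilon^2$ and its other gaps exceed $\epsilon$, so $H_2(r')=1/(2\epsilon^4)$. Inequality (4) for resource 2 gives

$$\frac12(p_1+p_2)\,\epsilon^4(1+\epsilon)^2\ge\frac{2\epsilon^4}{\rho_2}.$$

Next choose $k\ge3$ with $p_k\le1/(K-2)$, and obtain $r'$ from $r$ by raising arm $k$ to 1. All gaps are at least $1-2\epsilon$, so $H_1(r')\le(2+1/K)/(1-2\epsilon)^2$. Inequality (4) for resource 1 gives

$$\frac1{2(K-2)}\ge\frac{(p_1+p_2)(1-2\epsilon)^2}{\rho_1(2+1/K)}.$$

Eliminating $p_1+p_2$ and letting $\epsilon\to0$ yields

$$\rho_1\rho_2\ge\frac{8(K-2)}{2+1/K}\ge4(K-3).\qquad∎$$

### B.6 Proof of Theorem 6

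Fix a ranking $\sigma$, and relabel the arms so that it is the identity. Write $S_k=[\max\{k,2\}]$. Take $\epsilon>0$ with $4K\epsilon^2\le d_{\min}$. Put $\delta_k=\epsilon^{2(K-k)+1}$ for $k\ge2$, and $\delta_1=\delta_2$. Apply Lemma 10 to

$$r_1=\tfrac12,\qquad r_k=\tfrac12-\epsilon\delta_k\quad(k\ge2),$$

obtaining $p$. For $k\ge2$, define $r^k$ by raising arm $k$ to $\frac12+\delta_k$. Define $r^1$ by lowering arm 1 to $r_2-\delta_2$. For every $k\in[K]$, the vector $r^k$ lies in $[0,1]^K$ and has these properties:

- It differs from $r$ only in coordinate $k$, by $(1+\epsilon)\delta_k$.
- Its best arm is unique and is not arm 1.
- The arms in $S_k$ are strictly better than all other arms.
- Suboptimal arms in $S_k$ have gap at least $\delta_k$, and arms outside $S_k$ have gap at least $\delta_k/(2\epsilon)$.

Consequently,

$$\tilde H_\ell(r^k)\le\frac{\max\{d_\ell(S_k),\,4K\epsilon^2\}}{\delta_k^2}=\frac{d_\ell(S_k)}{\delta_k^2}.$$

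Inequality (4) now gives

$$\frac{\langle d_\ell,p\rangle}{\rho_\ell\,d_\ell(S_k)}\le\frac{(1+\epsilon)^2}2\,p_k\qquad\text{for all }k,\ell .$$

That is, $M^{\sigma,w}p\le\frac12(1+\epsilon)^2p$ for every $w$. By (F2), $\lambda_\sigma\le\frac12(1+\epsilon)^2$. Letting $\epsilon\to0$ and maximizing over $\sigma$ gives $\lambda(d,\rho)\le1/2$.

The bounds on $\tilde\rho^*(d)$ follow because $\lambda(d,(z,\dots,z))=\lambda(d)/z$. ∎

### B.7 Proof of Corollary 7

By Theorem 6 it suffices to bound $\lambda(d)$, so we take $\rho=(1,\dots,1)$.

**Upper bound.** Fix $\sigma$ and write $S_k=S_k^\sigma$. Choose each $w(k)$ to attain the maximum in (2). Then $\lambda_\sigma$ is an eigenvalue of $M=M^{\sigma,w}$. Since $S_1=S_2$, we may take $w(1)=w(2)$. The image $\mathcal L$ of $w$ then has size $m'\le m$.

Put $q_j=\prod_{\ell'\in\mathcal L}d_{\ell'}(S_j)^{-1/m'}$. For any nonempty $S$, the ratio $d_\ell(S)/d_{\ell'}(S)$ lies between the smallest and largest of the ratios $d_{\ell,i}/d_{\ell',i}$. So for $\ell\in\mathcal L$,

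$$\frac{d_\ell(S_j)\,q_j}{d_\ell(S_k)\,q_k}=\prod_{\ell'\in\mathcal L\setminus\{\ell\}}\left(\frac{d_\ell(S_j)/d_{\ell'}(S_j)}{d_\ell(S_k)/d_{\ell'}(S_k)}\right)^{1/m'}\le\kappa^{1-1/m'}\le\kappa^{1-1/m}.$$

With $\ell=w(k)$, it follows that

$$\frac{(Mq)_k}{q_k}\le\kappa^{1-1/m}\sum_j\frac{d_{\ell,\sigma(j)}}{d_\ell(S_j)}\le(K-1)\,\kappa^{1-1/m},$$

because the first two terms of the sum add up to 1 and each other term is at most 1. By (F2), $\lambda(d)\le(K-1)\kappa^{1-1/m}$.

**Lower bound.** Put $u_1=2^{1-K}$ and $u_k=2^{k-1-K}$ for $k\ge2$, so that $u_1+\dots+u_k=2^{k-K}$. For $\ell\in[m]$, set

$$d_{\ell,k}=\begin{cases}u_k/\kappa&\text{if }k\le\ell+1,\\ u_k&\text{otherwise.}\end{cases}$$

Any further resources are copies of resource $m$. For $\ell<\ell'$, every ratio $d_{\ell,k}/d_{\ell',k}$ is 1 or $\kappa$, so $\kappa(d)\le\kappa$.

Let $\sigma$ be the identity, and take any $w$ with $w(k)=k-1$ for $2\le k\le m+1$. Then $M=M^{\sigma,w}$ has $M_{k,k+1}=\kappa$ for $2\le k\le m$, and $M_{m+1,2}=2^{-m}$. The cycle $2\to3\to\dots\to m+1\to2$ gives

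$$\operatorname{spr}(M)^m\ge(M^m)_{22}\ge2^{-m}\kappa^{m-1}.$$

Hence $\tilde\rho^*(d)\ge2\lambda(d)\ge\kappa^{1-1/m}$. ∎
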